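# Learning Dynamic Rankings from Quasi-Polynomially Many Sessions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much usage data is needed to learn a near-optimal dynamic ranking. Each user belongs to one of $m$ unknown types, and each type expands each of $n$ documents independently, with an arbitrary probability that does not depend on rank. A session displays $k$ documents, none of them twice. We prove that $n^{O(\log(mk/\alpha))}$ adaptively designed sessions suffice to predict user behavior in every ranking tree of depth $k$ to within $\alpha$. No separation between types is assumed. Earlier general bounds have an exponent linear in $\min\{m,k\}$. At constant accuracy, our exponent is optimal up to a constant factor when $k^{O(1)}\le m\le 2^{k/4}$ and $n\ge 1024k^2$. We also show that sessions designed in advance can require an exponent linear in $m$ for the same prediction task. The guarantees concern the number of sessions, not running time.

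**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Dynamic Ranking, Implicit Feedback, Sample Complexity, Mixture Models

## 1. INTRODUCTION

A dynamic ranking uses a user's reactions to the first results to choose the later ones. Brandt, Joachims, Yue and Bank [4] formalized it as a ranking tree and showed that it can greatly outperform a static ranking on ambiguous queries. Building such a tree requires the probability that a document is relevant after each possible history of skips and expansions. They estimated these probabilities from relevance judgments, and raised the problem of learning them from usage data instead.

Usage data is a much weaker source. Consider the query "jaguar" with several hundred candidate documents. The system does not know which intents exist, and each user reacts to only a few documents before leaving. There are exponentially many histories, and one that has never been tried might be the one that reveals the user's intent. Moreover, a user reacts to each document only once. A single reaction cannot show whether all users are undecided about a document, or half of them want it and half do not.

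Measuring every history takes about $n^k$ sessions. For $m$ user types, the published moment methods have an exponent linear in $\min\{m,k\}$ [13, 14], and they are designed for settings where an item can be presented repeatedly.

This paper makes three contributions. They hold in a model where reactions are independent given the user's type, with arbitrary probabilities that depend on the type and the document but not on the rank.

First, we show that $n^{O(\log(mk/\alpha))}$ sessions suffice to learn a model that is $\alpha$-accurate on all ranking trees of depth $k$ at once (Theorem 2). This yields a near-optimal tree for every bounded measure of the displayed documents and the reactions to them. The learner is not computationally efficient.

Second, we show that $n^{\Omega(\log m)}$ sessions are necessary to optimize Prec@k to constant accuracy, provided $2(64k)^6\le m\le 2^{k/4}$ and $n\ge1024k^2$ (Theorem 3). In this range, the sample complexity is therefore $n^{\Theta(\log m)}$.

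Third, we show that the system must adapt its experiments to the data. If all trees are chosen in advance, learning an accurate model takes at least $\frac12n^{(m-1)/2}$ sessions when $k\ge6m^2$ and $n\ge4k^4$ (Theorem 4).

## 2. RELATED WORK

**Dynamic Retrieval.** Our setting is that of [4]. Raman et al. [20] learn two-level dynamic rankings from labeled data. Jin et al. [12] and Sloan and Wang [23] optimize multi-page search under a given model of feedback. Ranked bandit algorithms [19, 22] learn from clicks, but compete with static rankings. We compete with the optimal ranking tree.

**Latent Bandits.** The closest work is by Kwon et al. [13], who study episodes of length $k$ with one of $m$ hidden contexts. In our notation, and at fixed accuracy, they use $\mathrm{poly}(n)+\mathrm{poly}(m,k)^{\min\{m,k\}}$ episodes. Their learner can pull an arm repeatedly and receive independent rewards, which is not possible in a ranking. For reward-mixing decision processes, they obtain the exponent $\min\{2m-1,k\}$ [14]. Bresler et al. [5] forbid repeated recommendations, but assume separated types.

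**Mixtures of Product Distributions.** Our populations are mixtures of product distributions [10], observed a few coordinates at a time as in [3]. Chen and Moitra [6] prove a statistical query lower bound with exponent $\Omega(\sqrt m)$ for such mixtures, at an accuracy exponentially small in $\sqrt m$. Hidden parities and matching moments, which we use in Section 6, are standard in this literature.

**Techniques.** Several of our steps adapt known ideas. Localizing around one mixture component comes from noisy population recovery [15, 8], and analytic extrapolation appears in [16, 18]. Our bases are a variant of barycentric spanners [1], analyzed by a volume argument like that of [9]. Bases are built level by level in automata learning [2], and second moments certify linear relations in the truncated moment problem [7]. The outer loop is elimination with certificates, in the spirit of [11].

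What is new is the way we obtain a small certificate from single reactions. We randomly discard most of the documents in a test, which makes all tests nearly low-dimensional. We then prove that discarding loses only a fixed power in accuracy, up to a factor $O(m)$.

## 3. LEARNING DYNAMIC RANKINGS

Fix a query, a candidate set $\mathcal D$ of $n\ge2$ documents, and a session length $k\le n$. Logarithms are to base 2 unless written $\ln$.

An **$m$-population** $\theta$ consists of at most $m$ types. Type $i$ has probability $w_i$ and a vector $\mu^i\in[0,1]^{\mathcal D}$. A user of type $i$ has a hidden response vector $X\in\{0,1\}^{\mathcal D}$ with independent coordinates and $P(X_d=1)=\mu^i_d$. If $d$ is displayed, the user expands it when $X_d=1$ and skips it otherwise. We write $\theta[\varphi]$ for the expectation of $\varphi(X)$ under $\theta$.

The noisy policy $\pi_\epsilon$ of [4] is the case $\mu^i_d=\epsilon+(1-2\epsilon)r^i_d$ for binary relevance profiles $r^i$. Our model also allows graded relevance, and noise that varies across documents and types.

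A **ranking tree** $\Psi$ is a binary tree of depth $k$ whose internal nodes are documents, with no document repeated on a path. Shorter trees are padded arbitrarily. A session reveals the displayed documents $\sigma$ and the responses $\gamma$, and we write $P^\Psi_\theta$ for their joint law. The learner knows $m$. Before each session it chooses a tree, which is then traversed by a fresh user from the unknown population $\theta^\star$.

**DEFINITION 1.** *The **tree distance** between two populations is*
$$\Delta(\theta,\theta')=\max_\Psi\|P_\theta^\Psi-P_{\theta'}^\Psi\|_1 .$$

Our goal is a model $\hat\theta$ with $\Delta(\hat\theta,\theta^\star)\le\alpha$. This does not require recovering the types, which need not be identifiable.

**OBSERVATION 1.** *Suppose $\Delta(\hat\theta,\theta^\star)\le\alpha$. For every measure $U(\sigma,\gamma)\in[0,1]$, a tree that is optimal for $\hat\theta$ is within $\alpha$ of optimal for $\theta^\star$.*

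Indeed, the value of each tree differs by at most $\alpha/2$ between the two populations.

This also covers the relevance-based versions of Prec@k and DCG@k under $\pi_\epsilon$. Scale the discounts so that $\sum_jf(j)=1$. Then the expectation of $\sum_jf(j)\gamma_j$ equals $\epsilon$ plus $1-2\epsilon$ times the expectation of $\sum_jf(j)r_{\sigma_j}$. The loss in relevance is thus at most $\alpha/(1-2\epsilon)$, and $\epsilon<1/2$ need not be known.

## 4. ALGORITHMS

### 4.1 Thinned Trees and Probes

A **thinned tree** is a ternary tree of depth at most $k$, with documents at its internal nodes, no repetition on a path, and labels $\pm1$ at its leaves. At document $d$, an independent coin is tossed. With probability $1/4$, the document is *revealed* and we follow the edge $X_d$. Otherwise it is not displayed and we follow the edge $*$.

The **function** of a thinned tree is
$$\psi(x)=E[\text{leaf label}\mid X=x].$$
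Let $\Delta_*(\theta,\theta')$ be the maximum of $|\theta[\psi]-\theta'[\psi]|$ over these functions.

Let $h=\lfloor k/2\rfloor-1$; small $k$ will be treated separately. A **test** is the function of a thinned tree with at most $h$ revealed documents on every path. Let $\mathcal T$ be the finite set of tests. For $0\le j\le k$ and $d\in\mathcal D\cup\{\bot\}$, let $\mathcal T_{j,d}$ contain the tests given by such trees of depth at most $j$ that do not use $d$. The symbol $\bot$ excludes nothing, so $\mathcal T=\mathcal T_{k,\bot}$.

A **feature** is a test or a function $x_d\psi(x)$ with $\psi$ a test. A **probe** is a product of two features.

One session gives an unbiased estimate in $[-1,1]$ of $\theta^\star[\varphi\varphi']$ for any probe $\varphi\varphi'$. We run the two features one after the other on the same user, with independent coins, and multiply the outputs. If a document is needed again, we reuse its recorded response. Given $X$, the product has mean $\varphi(X)\varphi'(X)$. At most $2h+2\le k$ distinct documents are displayed.

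### 4.2 Choosing the Probes

The algorithms have an integer parameter $t\ge1$, which determines
$$N=2m(n+1)^t,\qquad \lambda=3\cdot2^{-t},\qquad \eta=\frac{4^{-t}}{4N^2}.$$

Let $V$ be a finite set of $m$-populations, and let $\bar\theta$ be their uniform mixture. Note that $\bar\theta$ may have far more than $m$ types. The **spread** of a probe $\phi$ is the average of $|\theta[\phi]-\bar\theta[\phi]|$ over $\theta\in V$. For a set $B$ of tests, let $G_\theta(B)=(\theta[bb'])_{b,b'\in B}$. The determinant of the empty matrix is 1.

**Algorithm 1** SELECTPROBES$(V)$

1. For each $d\in\mathcal D\cup\{\bot\}$, set $B_{0,d}=\{1\}$.
2. For each such $d$ and $1\le j\le k$, let $B_{j,d}$ maximize $\lambda^{-|B|}\det G_{\bar\theta}(B)$ over $B\subseteq\mathcal T_{j,d}$ with $|B|\le N$.
3. Let $F$ contain every $b\in B_{j,d}$, together with $x_db$ when $d\ne\bot$.
4. Let $\phi_0$ be a product of two tests with maximum spread.
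5. Return $\{\varphi\varphi':\varphi,\varphi'\in F\}\cup\{\phi_0\}$.

At most $M=(2(k+1)(n+1)N)^2+1$ probes are returned.

### 4.3 Eliminating Models

Let $\Theta$ be the set of $m$-populations whose weights are multiples of $1/\lceil2m/\eta\rceil$ and whose expansion probabilities are multiples of $1/\lceil4n/\eta\rceil$. By rounding, the law of $X$ under any $m$-population is within $\ell_1$ distance $\eta$ of its law under some member of $\Theta$. Also, $\ln|\Theta|=O(mn\log(mn/\eta))$.

**Algorithm 2** LEARNPOPULATION

1. Set $V=\Theta$.
2. For each $\phi\in$ SELECTPROBES$(V)$, estimate $\theta^\star[\phi]$ to within $\eta$ by an average $v_\phi$ over fresh sessions.
3. Let $V'$ contain those $\theta\in V$ with $|\theta[\phi]-v_\phi|\le2\eta$ for all these probes. If $V'$ is empty, return an arbitrary model.
4. If $|V'|\ge(1-\eta)|V|$, return any $\hat\theta\in V'$. Otherwise set $V=V'$ and go to Line 2.

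## 5. THEORETICAL ANALYSIS

### 5.1 Analyzing Thinning

We first show that agreement on thinned trees implies agreement on ranking trees. The proof treats the probability of revealing a document as a complex variable.

Let $\Omega\subset\mathbb C$ be the interior of the convex hull of the point $33/32$ and the disc with diameter $[1/8,1/4]$. It contains the point $1$ and the segment $J=[3/16,1/4]$. We use the two-constants theorem [21, Section 4.3] in the following form. There is $c_0\in(0,1)$, depending only on $\Omega$ and $J$, such that every holomorphic $g$ with $|g|\le A$ on $\Omega$ and $|g|\le A'\le A$ on $J$ satisfies
$$|g(1)|\le (A')^{c_0}A^{1-c_0}. \tag{1}$$

**LEMMA 1.** *Let $P,Q$ be distributions on $\{0,1\}$, and let $Q_z=(1-z)P+zQ$. Put $\omega=P/Q_{1/8}$, with $0/0=0$. Then for all $z\in\Omega$,*
$$\Phi(z):=\sum_y\omega(y)\,|Q_z(y)|\le1 .$$

PROOF. Take expectations under $Q_{1/8}$. Put $a=(P-Q)/Q_{1/8}$, $I=E[a^2]$ and $s=z-1/8$. Then $E[a]=0$, $\omega=1+a/8$, and $Q_z=(1-sa)Q_{1/8}$. Since $Q\ge0$, we have $7a/8\le1$, so $0\le\omega\le2$. Moreover,
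$$\Phi(z)=E[\omega|1-sa|],\qquad E[\omega]=1,\qquad E[\omega a]=I/8.$$

The inequality $|v|\le(1+|v|^2)/2$ gives
$$\Phi(z)\le1-I\left(\tfrac18\operatorname{Re}s-|s|^2\right).$$
This is at most 1 on the disc with diameter $[1/8,1/4]$.

Now let $z=33/32$. If $sa>1$, then $sa-1\le sa-7a/8=a/32\le sa^2/32$. Since $|1-sa|=1-sa+2(sa-1)_+$, we get
$$\Phi(z)\le1-sI/8+4sI/32=1.$$
The function $\Phi$ is convex, so the bound holds throughout $\Omega$. □

**THEOREM 1.** *There is an absolute constant $c\in(0,1)$ such that all $m$-populations $\theta,\theta'$ satisfy*
$$\Delta(\theta,\theta')\le8m\,\Delta_*(\theta,\theta')^{c}.$$

PROOF. We may assume $\Delta_*\le1$. Let $\mathcal M$ be the set of at most $2m$ type vectors occurring in $\theta$ or $\theta'$. For $\nu\in\mathcal M$, let $f(\nu)$ be its weight in $\theta$ minus its weight in $\theta'$. Then $\sum_\nu|f(\nu)|\le2$.

Fix a ranking tree attaining $\Delta$. For a leaf $u$ and $v\in\mathbb C^{\mathcal D}$, let $P_v(u)$ be the product, along the path to $u$, of $v_d$ for each expansion and $1-v_d$ for each skip. There are signs $\chi(u)$ with
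$$\Delta=\sum_\nu f(\nu)\sum_u\chi(u)P_\nu(u).$$

Fix $K\ge1$. Call $u$ *typical for* $\mu\in\mathcal M$ if $P_\mu(u)>0$ and
$$P_{\mu+(\nu-\mu)/8}(u)\le K P_\mu(u)\quad\text{for all }\nu\in\mathcal M.$$
For each $\nu$, the leaves violating this inequality have $P_\mu$-mass at most $1/K$. So the leaves that are not typical for $\mu$ have $P_\mu$-mass at most $2m/K$.

Assign each leaf that is typical for some $\mu$ to one such $\mu$, and let $L_\mu$ be the set assigned to $\mu$. Define the polynomial
$$g_\mu(z)=\sum_\nu f(\nu)\sum_{u\in L_\mu}\chi(u)P_{\mu+z(\nu-\mu)}(u).$$
The unassigned leaves contribute at most $4m/K$ to $\Delta$. Hence
$$\Delta\le 4m/K+\sum_\mu|g_\mu(1)|. \tag{2}$$

We first bound $g_\mu$ on $\Omega$. Fix $\nu$. At a node with document $d$, apply Lemma 1 with $P=\mathrm{Bernoulli}(\mu_d)$ and $Q=\mathrm{Bernoulli}(\nu_d)$, and give edge $y$ the weight $\omega(y)|Q_z(y)|$. The weights leaving each node sum to at most 1. By induction, their products along paths sum to at most 1 over all leaves. For $u\in L_\mu$, the factors $\omega$ on the path multiply to
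$$P_\mu(u)/P_{\mu+(\nu-\mu)/8}(u)\ge1/K.$$
Therefore $\sum_{u\in L_\mu}|P_{\mu+z(\nu-\mu)}(u)|\le K$, and $|g_\mu|\le2K$ on $\Omega$.

Next let $z\in J$. Traverse the tree with thinning. When $d$ is revealed, use its response with probability $4z$. In all other cases, use a fresh $\mathrm{Bernoulli}(\mu_d)$ draw. A user of type $\nu$ then reaches $u$ with probability $P_{\mu+z(\nu-\mu)}(u)$. Output $\chi(u)$ if $u\in L_\mu$, and a fair sign otherwise. This procedure is a mixture of thinned trees, and its means under $\theta$ and $\theta'$ differ by $g_\mu(z)$. Thus $|g_\mu|\le\Delta_*$ on $J$.

By (1) and (2), $\Delta\le4m/K+4mK\Delta_*^{c_0}$. Take $K=\Delta_*^{-c_0/2}$, or let $K\to\infty$ if $\Delta_*=0$. The claim follows with $c=c_0/2$. □

### 5.2 Analyzing the Bases

The benefit of thinning is that tests have little weight on high-order interactions, under every type. The first part of the next proof is a standard noise estimate (cf. [17]).

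**LEMMA 2.** *Let $\theta$ be an $m$-population and $B$ a set of $N$ tests. Then $G_\theta(B)$ is the sum of two positive semidefinite matrices, one of rank at most $N/2$ and one of trace at most $N4^{-t}$.*

PROOF. Fix a type $\mu$. For sets $S$ of documents with $0<\mu_d<1$, the functions
$$\prod_{d\in S}\frac{x_d-\mu_d}{\sqrt{\mu_d(1-\mu_d)}}$$
form an orthonormal basis under that type. Write $\hat\psi(S)$ for the coefficients of a test $\psi$ in this basis.

No document repeats on a path, so we may toss all coins in advance. This gives a random set $A$ containing each document independently with probability $1/4$. Then $\psi=E_A[\psi_A]$, where $|\psi_A|\le1$ and $\psi_A$ depends only on the coordinates in $A$. Since $\hat\psi_A(S)=0$ unless $S\subseteq A$, Cauchy–Schwarz gives
$$\hat\psi(S)^2\le4^{-|S|}E_A[\hat\psi_A(S)^2].$$
By Parseval's identity, $\sum_{|S|>t}\hat\psi(S)^2\le4^{-t}$.

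Let $v_{i,S}\in\mathbb R^B$ list the coefficients at $S$ of the tests in $B$ under type $i$. Then $G_\theta(B)=\sum_{i,S}w_iv_{i,S}v_{i,S}^\top$. At most $m(n+1)^t=N/2$ terms have $|S|\le t$. The others have total trace at most $N4^{-t}$. □

The dimension $N$ is much larger than $4^t$ for large $n$, so we cannot afford to multiply the error by it. The volume criterion in Algorithm 1 avoids this.

**LEMMA 3.** *Suppose every product of two tests has spread at most $8\eta$. Then for each $j,d$ and $\psi\in\mathcal T_{j,d}$, there is a function*
$$\Pi_{j,d}\psi=\sum_{b\in B_{j,d}}c_b\,b,\qquad|c_b|\le1,$$
*with $\bar\theta[(\psi-\Pi_{j,d}\psi)^2]\le\lambda$. For $j=0$, we can take $\Pi_{0,d}\psi=\psi$.*

PROOF. Tests of depth 0 are the constants $\pm1$, so let $j\ge1$.

Consider any set $B$ of $N$ tests. By averaging, there is $\theta\in V$ for which the absolute values of the entries of $G_{\bar\theta}(B)-G_\theta(B)$ sum to at most $8\eta N^2=2\cdot4^{-t}$. This also bounds the operator norm of the difference.

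Apply Lemma 2 to $\theta$. Choose an orthonormal basis of $\mathbb R^N$ whose last $N/2$ vectors lie in the kernel of the low-rank summand. In this basis, the last $N/2$ diagonal entries of $G_{\bar\theta}(B)$ average at most $2\cdot4^{-t}+2\cdot4^{-t}$. The first $N/2$ average at most 2, because the trace is at most $N$. Hadamard's inequality and the AM–GM inequality give
$$\det G_{\bar\theta}(B)\le(8\cdot4^{-t})^{N/2}<\lambda^N .$$

The empty set has objective value 1 in Line 2 of Algorithm 1. Hence $|B_{j,d}|<N$, and its Gram determinant is positive. Define the coefficients $c_b$ by projecting $\psi$ onto the span of $B_{j,d}$ in $L^2(\bar\theta)$. If $\psi\in B_{j,d}$, we are done.

Otherwise, adding $\psi$ multiplies the determinant by its squared distance from the span. By maximality, this squared distance is at most $\lambda$. Replacing $b$ by $\psi$ multiplies the determinant by at least $c_b^2$. By maximality again, $|c_b|\le1$. □

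### 5.3 Analyzing the Probes

Lemma 3 gives approximations that are accurate on average over $V$. They could still fail for the one population we care about. The next lemma shows that checking the selected probes rules this out for all tests at once.

**LEMMA 4.** *Under the hypothesis of Lemma 3, let $\theta,\theta'$ be any $m$-populations that are each within $6\eta$ of $\bar\theta$ on every probe $\varphi\varphi'$ with $\varphi,\varphi'\in F$. Then for all $\psi\in\mathcal T$,*
$$|\theta[\psi]-\theta'[\psi]|\le16k\sqrt m\,2^{-t/2}.$$

PROOF. Let $\psi\in\mathcal T_{j,d}$ with $j\ge1$, and let $a$ be the document at its root. Then
$$\psi=\sum_{y\in\{0,1,*\}}\kappa_y\psi_y,\qquad \kappa_0=\frac{1-x_a}4,\quad\kappa_1=\frac{x_a}4,\quad\kappa_*=\frac34,$$
where $\psi_y\in\mathcal T_{j-1,a}$. A constant test has this form too, with any $a$ and $\psi_y=\psi$.

Define the errors $e=\psi-\Pi_{j,d}\psi$ and $e_y=\psi_y-\Pi_{j-1,a}\psi_y$, and the residual
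$$R=e-\sum_y\kappa_ye_y=\sum_y\kappa_y\Pi_{j-1,a}\psi_y-\Pi_{j,d}\psi. \tag{3}$$

The first expression and Lemma 3 give $\bar\theta[R^2]\le9\lambda$. The second expression is a linear combination of features in $F$ whose coefficients have absolute sum at most $3N$. Expanding its square gives
$$\theta[R^2]\le9\lambda+9N^2\cdot6\eta\le\rho^2,\qquad\text{where }\rho=7\cdot2^{-t/2}.$$

Fix a type $i$ of $\theta$ with $w_i>0$. Let $E_i$ and $\|\cdot\|_i$ denote expectation and $L^2$ norm under this type. Since $R^2\ge0$, we have $\|R\|_i\le\rho/\sqrt{w_i}$.

The functions $\kappa_y$ are nonnegative, sum to 1, and depend only on $x_a$. The errors $e_y$ do not depend on $x_a$, because $\psi_y$ and all members of $B_{j-1,a}$ avoid $a$. Convexity and independence therefore give
$$\Big\|\sum_y\kappa_ye_y\Big\|_i^2\le\sum_yE_i[\kappa_y]\,\|e_y\|_i^2\le\max_y\|e_y\|_i^2 .$$
By (3), $\|e\|_i\le\max_y\|e_y\|_i+\rho/\sqrt{w_i}$. The errors vanish at depth 0. Induction on $j$, simultaneously for all $d$, yields $\|e\|_i\le j\rho/\sqrt{w_i}$.

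For $\psi\in\mathcal T=\mathcal T_{k,\bot}$, it follows that
$$|\theta[\psi-\Pi_{k,\bot}\psi]|\le k\rho\sum_i\sqrt{w_i}\le k\rho\sqrt m .$$
The same holds for $\theta'$. Finally, $1\in F$, so each $b\in B_{k,\bot}$ is itself a selected probe. The expectations of $\Pi_{k,\bot}\psi$ under $\theta$ and $\theta'$ thus differ by at most $12\eta N\le2\cdot2^{-t/2}$. Adding the three bounds proves the lemma. □

### 5.4 Analyzing the Learner

**THEOREM 2.** *There is an absolute constant $C$ with the following property. For all $m\ge1$, $n\ge2$, $1\le k\le n$ and $\alpha,\delta\in(0,1/2]$, there is a learner that uses at most*
$$n^{C\log(mk/\alpha)}\log(1/\delta)$$
*sessions and, for every $m$-population $\theta^\star$, returns an $m$-population $\hat\theta$ with $\Delta(\hat\theta,\theta^\star)\le\alpha$ with probability at least $1-\delta$.*

PROOF. Let $\beta=(\alpha/(8m))^{1/c}$, with $c$ from Theorem 1.

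*Short sessions.* Suppose $k<32\ln(8/\beta)$, so that $k=O(\log(m/\alpha))$. For every set of $k$ documents, estimate the probability of each response pattern to within $\alpha2^{-k-1}$. By Hoeffding's inequality, $n^{O(k)}\alpha^{-2}\log(1/\delta)$ sessions suffice. Return any $m$-population that fits all estimates to this accuracy. Each of the $2^k$ leaves of any tree then has error at most $\alpha2^{-k}$, as required.

*Long sessions.* Otherwise $k\ge12$, and we run Algorithm 2 with
$$t=\lceil2\log(32k\sqrt m/\beta)\rceil=O(\log(mk/\alpha)).$$

Every round but the last removes more than an $\eta$ fraction of $V$. So there are at most $L=\lceil\eta^{-1}\ln|\Theta|\rceil+1$ rounds. Use $\lceil2\eta^{-2}\ln(2LM/\delta)\rceil$ sessions for each estimate. The total is polynomial in $N$ and $2^t$, times $\log(1/\delta)$, which is within the stated bound.

With probability at least $1-\delta$, all estimates are accurate to within $\eta$. Assume this. The rounded version of $\theta^\star$ is then never removed, so the algorithm stops in Line 4.

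In the last round, at most an $\eta$ fraction of $V$ is removed. For each measured probe $\phi$, the average of $|\theta[\phi]-v_\phi|$ over $V$ is therefore at most $2\eta+2\eta$. It follows that $|\bar\theta[\phi]-v_\phi|\le4\eta$ and that $\phi$ has spread at most $8\eta$.

Applied to $\phi_0$, this establishes the hypothesis of Lemma 3. It also shows that $\hat\theta$ and $\theta^\star$ are within $6\eta$ of $\bar\theta$ on all measured probes. By Lemma 4 and the choice of $t$, they differ by at most $\beta/2$ on every test.

Now take any thinned tree. Cut each path after its $h$-th revealed document, and label the new leaves $+1$. The result defines a test. Since $h\ge3k/8$, a traversal reaches a cut with probability at most
$$P(\mathrm{Bin}(k,1/4)\ge3k/8)\le e^{-k/32}\le\beta/8.$$
Cutting thus changes the mean under each population by at most $\beta/4$. Hence $\Delta_*(\hat\theta,\theta^\star)\le\beta$, and Theorem 1 gives $\Delta(\hat\theta,\theta^\star)\le\alpha$. □

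## 6. LIMITS OF LEARNING

### 6.1 Learning the Adaptivity Gain

We now show that a logarithmic exponent is necessary even if the learner only has to output one good tree. We use relevance grades $0$, $1/2$ and $1$, with the probability of expansion equal to the grade. Expected Prec@k is then the expected fraction of expanded results.

**THEOREM 3.** *Let $\ell$ be an integer with $6\log(64k)\le\ell\le k/4$, and let $n\ge1024k^2$. For every learner using $T\le n^{\ell/8}/32-1$ sessions, there is a $2^\ell$-population on which the optimal tree has Prec@k at least $7/8$, while the learner's tree has expected Prec@k at most $9/16$.*

PROOF. Let $b=\lceil\log(32k)\rceil\le\ell/6$. Choose $H\in\mathbb F_2^{b\times\ell}$ such that every nontrivial combination of its rows has Hamming weight at least $\ell/4$. Such a matrix exists, since a random one fails with probability at most $2^be^{-\ell/8}<1$.

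Form $2^b$ disjoint blocks of $k$ documents, indexed by $\mathbb F_2^b$. At least $n/2$ documents remain, and we call them fillers. For a tuple $S=(s_1,\dots,s_\ell)$ of distinct fillers, define $\theta_S$ as follows:

- The type $v\in\mathbb F_2^\ell$ is uniform.
- Document $s_j$ has grade $v_j$, and the other fillers have grade $1/2$.
- Block $Hv$ has grade 1, and the other blocks have grade 0.

Displaying $S$ and then block $Hv$ achieves Prec@k $=1-\ell/(2k)\ge7/8$.

Let $\theta_0$ give grade $1/2$ to all fillers, grade 1 to a uniformly random block, and grade 0 to the rest. Under $\theta_0$, fix the filler responses. Until a tree finds the relevant block, it follows a fixed path through at most $k$ blocks. So it finds that block with probability at most $k/2^b\le1/32$. Fillers contribute at most $k/2$ expansions in expectation. Every tree therefore has Prec@k at most $17/32$ under $\theta_0$.

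If $|I|<\ell/4$, the coordinates $v_I$ and the entries of $Hv$ are linearly independent forms in $v$, so they are jointly uniform. Thus every session outcome containing fewer than $\ell/4$ members of $S$ has the same probability under $\theta_S$ and $\theta_0$. Call all other outcomes *revealing*.

Regard the evaluation of the learner's tree as session $T+1$. The total variation distance between the two laws of the whole transcript is at most the probability, under $\theta_0$, that some session is revealing. Under $\theta_0$, the transcript does not depend on $S$. For uniformly random $S$, a given outcome is revealing with probability at most
$$2^\ell(2k/n)^{\ell/4}=(32k/n)^{\ell/4}\le n^{-\ell/8}.$$
So for some $S$, the distance is at most $(T+1)n^{-\ell/8}\le1/32$. On this $\theta_S$, the learner's expected Prec@k is at most $17/32+1/32=9/16$. □

The best static ranking has value $1/2$ on these populations. An adaptivity gain of $3/8$ is available, and the learner obtains at most $1/16$.

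**COROLLARY 1.** *If $2(64k)^6\le m\le2^{k/4}$ and $n\ge1024k^2$, then the worst-case number of sessions needed to find a tree within $1/8$ of optimal Prec@k, with probability $7/8$, is $n^{\Theta(\log m)}$.*

PROOF. The upper bound follows from Theorem 2 and Observation 1, since $k\le m$. For the lower bound, take $\ell=\lfloor\log m\rfloor$ in Theorem 3. A successful learner would achieve expected Prec@k at least $\frac78\cdot\frac34>\frac9{16}$. □

### 6.2 Learning from Fixed Logs

A learner uses **fixed logs** if it chooses all of its trees, possibly at random, before the first session. Each tree may still adapt to its own user.

**THEOREM 4.** *Let $m\ge2$, $k\ge6m^2$ and $n\ge4k^4$. Suppose a learner uses fixed logs and achieves $\Delta(\hat\theta,\theta^\star)\le1/2$ with probability at least $3/4$ for every $m$-population $\theta^\star$. Then it uses at least $\frac12n^{(m-1)/2}$ sessions.*

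PROOF. Let $s=m-1$. Fix a document $d_0$ and a set $S$ of $k-1$ other documents. For $b\in\{0,1\}$, the population $\theta^b_S$ has type $j\sim\mathrm{Bin}(s,1/2)$. Its expansion probabilities are $j/s$ on $S$, $(j+b)\bmod2$ on $d_0$, and $1/2$ elsewhere.

Display $S$ and then $d_0$. Multiplying the fraction of expansions on $S$ by $s$ and rounding recovers $j$, except with probability at most $2e^{-(k-1)/(2s^2)}<0.1$. Comparing its parity with the response on $d_0$ shows that $\Delta(\theta_S^0,\theta_S^1)\ge1.6$. A successful learner thus distinguishes the two populations, and their transcripts have total variation distance at least $1/2$ for every $S$.

A path containing fewer than $s$ members of $S$ has the same probability under both populations. This is clear if it omits $d_0$. Otherwise the difference is a multiple of
$$\sum_{j=0}^s(-1)^j\binom sj\,p(j)$$
for a polynomial $p$ of degree less than $s$, and this sum is zero.

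Now fix a tree and let $S$ be uniformly random. Condition on $j$, on the responses so far, and on which displayed documents belong to $S$. The next document belongs to $S$ with probability at most $(k-1)/(n-k)\le2k/n$. Hence the path contains at least $s$ members of $S$ with probability at most $(2k^2/n)^s\le n^{-s/2}$.

Given the trees and the population, the $T$ sessions are independent. The distance between transcripts, averaged over $S$, is therefore at most $Tn^{-s/2}$. This forces $T\ge n^{s/2}/2$. □

For $k=6m^2$ and constant accuracy, adapting between sessions reduces the exponent from $\Omega(m)$ to $O(\log m)$. The two populations above also agree on every set of $m-1$ documents. Estimating all interactions of logarithmic order therefore cannot give Theorem 2.

## 7. DISCUSSION AND FUTURE WORK

Our learner enumerates models and trees, and the constant in its exponent is very large. It establishes how much information usage data contains, and it is not a practical procedure.

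The upper and lower bounds match in the range of Corollary 1. The term $\log k$ in the exponent comes from adding one error per level in Lemma 4, and we do not know whether it can be removed. Our lower bounds use at least three expansion probabilities, so they do not apply to binary relevance with a common noise rate.

The model excludes position bias and interests that change during a session. In particular, running two tests on one user relies on responses being unaffected by rank. Measures such as nDCG and average precision are also outside Observation 1, since their normalizations depend on documents that were not displayed.

## 8. CONCLUSIONS

For mixtures of user types with independent, rank-independent responses, near-optimal dynamic rankings can be learned from quasi-polynomially many sessions. This needs no relevance judgments, separation between types, or repeated documents. A quasi-polynomial number of sessions is necessary in the worst case, and learning an accurate model from fixed logs can take exponentially many.
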